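\documentclass[preprint, 12pt]{elsarticle}

\usepackage{amssymb, amsmath, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newproof{pf}{Proof}

\DeclareMathOperator{\cnf}{\mathsf{CNF}}
\DeclareMathOperator{\dnf}{\mathsf{DNF}}
\newcommand{\mb}{\binom{n}{\lfloor n/2 \rfloor}}

\journal{}

\begin{document}

\begin{frontmatter}

\title{On Cycles and the Number of Prime Implicants of Horn $\cnf$s}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Write $h(n,k)$ for the largest number of prime implicants of a Horn $k$-$\cnf$ on $n$ variables, and $h(n)$ when the width is unrestricted. We prove that $\lim_{n} h(n,k)^{1/n} = 2 - k^{-2+o(1)}$ as $k \to \infty$, and that $h(n) = (2+o(1))\mb$. Both lower bounds need cyclic implications: for acyclic Horn formulas the two quantities are at most $2 - \Omega(1/k)$ and $\mb$.
\end{abstract}

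\end{frontmatter}

\section{Introduction}

The {\it prime implicants} of a Boolean function are the subcubes on which it is identically 1 and which cannot be enlarged. A function of $n$ variables can have $\Omega(3^n/n)$ of them \cite{cm}. Talebanfard \cite{tal} asked how many a $k$-$\cnf$ can have, and gave examples with $3^{(1-O(\log k/k))n}$ for large $k$. Moss{\'e}, Sha and Tan \cite{mst} later proved the upper bound $n \cdot 3^{(1-\Omega(1/k))n}$.

The main result of \cite{tal} is that a 2-$\cnf$ has at most $(1+o(1))3^{n/3}$ prime implicants, and that a monotone one has $3^{n/3}$ when 3 divides $n$. The proof reads clauses as implications. If these form no cycle, then a prime implicant is determined by its set of free variables, and these sets are counted by the theorem of Moon and Moser \cite{mm} on maximal independent sets. Variables on cycles only lower the resulting bound.

We ask how much of this picture survives when an implication may have several premises. This is the setting of {\it Horn} formulas, in which every clause has at most one positive literal. Let $h(n,k)$ be the largest number of prime implicants of a Horn $k$-$\cnf$ on $n$ variables, and let $h(n) = h(n,n)$. A satisfiable 2-$\cnf$ becomes Horn once we complement variables so that the all-zero assignment satisfies it. Hence the theorem of \cite{tal} is exactly the case $k=2$ of this problem.

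We know of no earlier study of $h(n,k)$ for $k \ge 3$, but several related quantities are known to save $\Omega(n/k)$ in the exponent. A $k$-$\cnf$ has at most $2^{(1-1/k)n}$ isolated solutions, by the Satisfiability Coding Lemma \cite{ppz}, and it has a $\dnf$ of size $2^{(1-\Omega(1/k))n}$ \cite{mrw}. The connected components of the solution graph of a Horn $k$-$\cnf$ can be counted in time $O^*(2^{(1-1/(2k))n})$ \cite{hor}. Monotone $k$-$\cnf$s, which are Horn after complementing all variables, can have $2^{(1-O(\log k/k))n}$ prime implicants \cite{ccgk} and have at most $(2-1/k)^n n^{O(1)}$ \cite{fgls}. We will see that for Horn formulas the saving is only about $n/k^2$.

We first fix some notation. Logarithms are in base 2 unless written $\ln$. An assignment is identified with the set of variables in $[n]$ that it sets to 1, and a satisfying assignment is called a {\it model}. We abbreviate $B \cup \{j\}$ and $B \setminus \{i\}$ to $B+j$ and $B-i$. The subcubes are the intervals $[A,B] = \{S : A \subseteq S \subseteq B\}$ with $A \subseteq B \subseteq [n]$. A family of sets is the family of models of a Horn $\cnf$ if and only if it is closed under pairwise intersection (see \cite[Chapter 6]{ch}).

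We write a Horn clause as $Z \to i$. Its {\it body} $Z$ is the set of its negated variables, and its {\it head} $i \notin Z$ is its unnegated variable, or the symbol $\bot$ if there is none. The {\it implication digraph} of a Horn $\cnf$ has vertex set $[n]$ and an edge from $j$ to $i$ whenever some clause $Z \to i$ has $j \in Z$. The formula is {\it acyclic} if this digraph is. For $B \subseteq [n]$ let
$$H(B) = \{ i \in [n] \cup \{\bot\} : \text{some clause } Z \to i \text{ has } Z \subseteq B \}.$$
The map $H$ is monotone, and $B$ is a model if and only if $H(B) \subseteq B$. We call a model $B$ a {\it top} if $H(B+j) \ne H(B)$ for every $j \in [n] \setminus B$.

\begin{prp}\label{tops}
The prime implicants of a Horn $\cnf$ are exactly the subcubes $[H(B),B]$ where $B$ is a top.
\end{prp}

\begin{pf}
A subcube $[A,B]$ consists of models if and only if $H(B) \subseteq A$. Indeed, if $H(B) \subseteq A$, then $H(S) \subseteq A \subseteq S$ for all $S \in [A,B]$. If instead some clause $Z \to i$ has $Z \subseteq B$ and $i \notin A$, then $B-i \in [A,B]$ falsifies it.

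Now let $[A,B]$ consist of models. It cannot be enlarged by removing an element from $A$ precisely when $A = H(B)$. In that case it cannot be enlarged by adding $j$ to $B$ precisely when $H(B+j) \ne H(B)$. \qed
\end{pf}

So the prime implicants of a Horn formula, like isolated solutions, can be viewed as special satisfying assignments. Our first result shows that they are nevertheless much harder to compress.

\begin{thm}\label{width}
There is an absolute constant $c$ such that for all $k \ge 6$ and $n \ge 1$,
$$k^{-3} \cdot 2^{\left(1 - \frac{c \log^2 k}{k^2}\right)n} \le h(n,k) \le 2^{\left(1 - \frac{\log k}{128 k^2}\right)n}.$$
\end{thm}

For unrestricted width we find the exact asymptotics. By Sperner's theorem a monotone function has at most $\mb$ prime implicants. Kleitman \cite{kle} showed that the bound $(1+o(1))\mb$ holds for the number of meet-irreducible members of any intersection-closed family. For maximal subcubes of such families the constant is 2.

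\begin{thm}\label{two}
$h(n) = (2+o(1))\mb$.
\end{thm}

In contrast with the case of width two, cycles are responsible for both lower bounds.

\begin{thm}\label{acyclic}
An acyclic Horn $k$-$\cnf$ on $n$ variables has at most $2^{(1-\frac{1}{16k})n}$ prime implicants, and also at most $\mb$.
\end{thm}

Thus, for large fixed $k$ and $n \to \infty$, an acyclic Horn formula needs width $\Omega(k^2/\log^2 k)$ to have $h(n,k)$ prime implicants. We claim no novelty for the second bound in Theorem \ref{acyclic}. It also follows from standard facts on convex geometries and ample classes \cite{ej, ccmw}.

\section{Proof of Theorem \ref{width}}

When formulas on disjoint sets of variables are conjoined, their numbers of prime implicants multiply. Therefore
\begin{equation}\label{super}
h(n+n',k) \ge h(n,k)\, h(n',k).
\end{equation}
In particular $\lim_n h(n,k)^{1/n}$ exists, and Theorem \ref{width} says that it is $2 - k^{-2+o(1)}$.

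We start with the lower bound. The block constructions of \cite{tal, ccgk} lose a factor polynomial in $k$ for every $O(k)$ variables. We build a block on nearly $k^2$ variables that still loses only such a factor.

The idea is as follows. Take a set $T$ of about $k/2$ variables, and let each $i \in T$ be implied by $T-i$ together with a random monotone $\dnf$ in the other variables. If $T \subseteq B$, then $B$ satisfies these implications whatever the values of the $\dnf$s are, but $H(B)$ records the values. Each $\dnf$ notices the addition of about $k$ different variables to $B$, so together they can watch nearly $k^2$. The condition $T \subseteq B$ is exponentially unlikely, so we offer exponentially many choices of $T$, as in the tribes function of Ben-Or and Linial \cite{bl}. The random $\dnf$s are of the kind introduced by Talagrand \cite{tg}.

\begin{lm}\label{block}
Let $k \ge 6$, $w = \lfloor k/2 \rfloor$ and $1 \le N \le w^2/(8 \ln w)$. Then
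$$h(N,k) \ge \frac{1}{2e(k+1)} \binom{N}{\lfloor N/2 \rfloor} \ge \frac{2^N}{k^3}.$$
\end{lm}

\begin{pf}
Put $b = \lfloor N/2 \rfloor$. The second inequality holds because $\binom{N}{b} \ge 2^N/(2N)$, $N \le k^2/32$ and $2e(k+1) \le 7k$. If $b < 2w$, take the clauses $Z \to \bot$ for all $Z$ of size $b+1 \le k$. Then every set of size $b$ is a top and we are done. So assume $b \ge 2w$, and let
$$K = \binom{b}{w} + (N-b)\binom{b}{w-1}, \qquad L = \binom{b-w}{w}.$$
Since $\binom{b}{w-1} = \frac{w}{b-w+1}\binom{b}{w}$ and $N-b \le b+1 \le 2(b-w+1)$, we have $K \le (k+1)\binom{b}{w}$.

We make the following random choices, all independently.
\begin{enumerate}
\item Each set $T \subseteq [N]$ of size $w$ is declared a {\it tribe} with probability $1/K$.
\item Each triple $(T,i,Z)$, where $T$ and $Z$ are disjoint subsets of $[N]$ of size $w$ and $i \in T$, is {\it selected} with probability $1/(2L)$.
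\end{enumerate}
The formula consists of the clauses
$$(T-i) \cup Z \to i$$
for all selected triples $(T,i,Z)$ in which $T$ is a tribe. These are Horn clauses with $2w \le k$ literals. By Proposition \ref{tops} and linearity of expectation, it suffices to show that every fixed set $B$ of size $b$ is a top with probability at least $1/(2e(k+1))$.

Exactly $K$ sets of size $w$ have at most one element outside $B$. For $T \subseteq B$ of size $w$, let $\mathcal{E}_T$ be the event that $T$ is the only tribe among these $K$ sets. These events are disjoint, and their total probability is
$$\binom{b}{w} \frac{1}{K}\Big(1-\frac{1}{K}\Big)^{K-1} \ge \frac{1}{e(k+1)}.$$
We condition on one event $\mathcal{E}_T$, which does not affect the selection of triples, and show that $B$ is then a top with probability at least $1/2$.

A clause whose body lies in $B$ comes from a tribe with at most one element outside $B$, and hence from $T$. So $H(B)$ is the set of those $i \in T$ for which some triple $(T,i,Z)$ with $Z \subseteq B \setminus T$ is selected. In particular $B$ is a model.

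Fix $j \in [N] \setminus B$. We say that $i \in T$ {\it notices} $j$ if
\begin{enumerate}
\item[(a)] no triple $(T,i,Z)$ with $Z \subseteq B \setminus T$ is selected, and
\item[(b)] some triple $(T,i,Z)$ with $j \in Z \subseteq (B \setminus T)+j$ is selected.
\end{enumerate}
If this happens, then $i \in H(B+j) \setminus H(B)$. Condition (a) concerns $L$ triples, so it holds with probability at least $1/2$. Condition (b) concerns $\binom{b-w}{w-1} = \frac{wL}{b-2w+1} \ge \frac{wL}{b}$ other triples, so it holds independently with probability at least $1 - e^{-w/(2b)} \ge w/(4b)$. Different elements $i$ involve different triples. Hence the probability that no $i \in T$ notices $j$ is at most
$$\Big(1 - \frac{w}{8b}\Big)^{w} \le e^{-w^2/(4N)} \le w^{-2}.$$
There are at most $N \le w^2/2$ choices of $j$. So with probability at least $1/2$ all of them are noticed, and then $B$ is a top. \qed
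\end{pf}

Let $N_0 = \lfloor w^2/(8 \ln w) \rfloor$. As $w \ge 3$, we have $N_0 \ge 1$ and $N_0 = \Omega(k^2/\log k)$. Split the $n$ variables into $\lceil n/N_0 \rceil$ blocks of size at most $N_0$. Lemma \ref{block} and (\ref{super}) give
$$h(n,k) \ge 2^n k^{-3\lceil n/N_0 \rceil} \ge k^{-3} \cdot 2^{(1 - 3\log k/N_0)n},$$
which is the required lower bound.

For the upper bound we use two different arguments, depending on the size of $H(B)$. The first is a variant of the random order argument of \cite{ppz}, which was extended to implicants in \cite{mst}. Here a variable that looks forced need not be, but the number of wrong predictions is at most $|H(B)|$.

\begin{lm}\label{few}
For every Horn $k$-$\cnf$ on $n$ variables,
$$\sum_{B \text{ a top}} 2^{-|H(B)|} \Big(\frac{3}{2}\Big)^{(n-|B|)/k} \le 2^n.$$
In particular, at most $2 \cdot 2^{(1-\frac{1}{16k})n}$ tops satisfy $|H(B)| \le \frac{n}{16k}$.
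\end{lm}

\begin{pf}
We generate a random set $S$. Start with $S = \emptyset$ and go through the variables in a uniformly random order. Call the step at variable $j$ {\it risky} if $H(S+j) \ne H(S)$ for the current $S$. Add $j$ to $S$ with probability $1/4$ if the step is risky, and with probability $1/2$ otherwise.

Fix a top $B$ and an order, and consider the unique run that ends with $S = B$. Let $u$ and $z$ count its risky steps at variables inside and outside $B$, respectively. Given the order, this run has probability $2^{-n} 2^{-u} (3/2)^{z}$. Every step counted by $u$ enlarges $H(S)$, so $u \le |H(B)|$.

For every $j \in [n] \setminus B$ fix a clause $Z \to i$ with $Z \subseteq B+j$ and $i \notin H(B)$. Necessarily $j \in Z$. With probability at least $1/k$ the variable $j$ comes last among the variables of $Z$, and then its step is risky. Thus the expectation of $z$ over the order is at least $(n-|B|)/k$. By Jensen's inequality the output equals $B$ with probability at least $2^{-n} 2^{-|H(B)|} (3/2)^{(n-|B|)/k}$. Summing over $B$ proves the inequality.

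Since $3/2 > \sqrt{2}$, a top with $|H(B)| \le n/(16k)$ and $|B| \le 3n/4$ contributes at least $2^{n/(16k)}$ to the sum. So there are at most $2^{(1-\frac{1}{16k})n}$ such tops. By Hoeffding's inequality, the number of sets of size greater than $3n/4$ is at most $2^n e^{-n/8} \le 2^{(1-\frac{1}{16k})n}$. \qed
\end{pf}

The second argument shows that a model with large $H(B)$ can be recovered from many of its subsets.

\begin{lm}\label{many}
For every integer $t \ge 0$, a Horn $k$-$\cnf$ on $n$ variables has at most $2^n (4k)^{-t}$ models $B$ with $|H(B)| \ge 8kt$.
\end{lm}

\begin{pf}
Let $B$ be such a model. For each $i \in H(B)$ choose a clause $Z_i \to i$ with $Z_i \subseteq B$. Form a graph on $H(B)$ by joining each $i$ to all elements of $Z_i \cap H(B)$. Its degrees sum to at most $2k|H(B)|$, so at least $|H(B)|/2 \ge 4kt$ vertices have degree less than $4k$.

Choose $t$ distinct, pairwise non-adjacent vertices among these, one after another. Each choice rules out at most $4k$ vertices, so after $s$ choices at least $4k(t-s)$ remain available. This gives at least $(4k)^t\, t!$ sequences, and hence at least $(4k)^t$ independent sets $R$.

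For such an $R$ we have $Z_i \subseteq B \setminus R$ for all $i \in R$. Therefore every model that contains $B \setminus R$ contains $B$. In other words $B$ is the least model containing $B \setminus R$, and the set $B \setminus R$ determines the pair $(B,R)$. So there are at most $2^n$ pairs. \qed
\end{pf}

Take $t = \lfloor n/(128k^2) \rfloor$, so that $8kt \le n/(16k)$. Every top is counted by Lemma \ref{few} or by Lemma \ref{many}, and we get
$$h(n,k) \le 2 \cdot 2^{(1-\frac{1}{16k})n} + 4k \cdot 2^n (4k)^{-\frac{n}{128k^2}} \le (4k+2)\, 2^{\left(1 - \frac{\log k}{128k^2}\right)n}.$$
By (\ref{super}) we have $h(n,k) \le h(rn,k)^{1/r}$ for every $r$. Letting $r \to \infty$ removes the factor $4k+2$.

\section{Proof of Theorem \ref{two}}

Again we begin with the lower bound. If the subsets of $[d]$ are deleted one at a time so that the remaining family is always closed downwards, then exactly $2^d$ subcubes are maximal at some moment. We show that almost twice as many can occur if the family only has to be closed under intersection. The construction uses asymmetric covering codes \cite{cek}, for which a crude bound suffices.

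\begin{lm}\label{chain}
For every $d \ge 2$ there are intersection-closed families $2^{[d]} = \mathcal{F}_0 \supset \mathcal{F}_1 \supset \dots \supset \mathcal{F}_{2^d} = \emptyset$ such that at least $2^{d+1}(1 - \frac{2\ln d+1}{d})$ distinct subcubes are maximal in some $\mathcal{F}_r$.
\end{lm}

\begin{pf}
We first find a small family $\mathcal{C} \subseteq 2^{[d]}$ such that every $S \notin \mathcal{C}$ has $S+i \in \mathcal{C}$ for some $i$. Pick each set independently with probability $q = 2\ln d/d$, and then add each $S$ for which neither $S$ nor any $S+i$ was picked. The expected number of added sets is
$$\sum_{S \subseteq [d]} (1-q)^{d-|S|+1} \le (2-q)^d \le 2^d/d.$$
So we can fix such a family with $|\mathcal{C}| \le 2^d(2\ln d+1)/d$.

List $\mathcal{C}$ as $B_1, B_2, \ldots$ in order of non-increasing size. Call $S \notin \mathcal{C}$ a {\it child} of $B_u$ if $B_u$ is the last set of the form $S+i$ in this list. Starting from $2^{[d]}$ we delete sets in rounds. In round $u$ we delete the children of $B_u$ one at a time, and then $B_u$ itself. Let $\mathcal{F}_r$ be the family that remains after $r$ deletions.

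At the start of round $u$, every remaining set of size at least $|B_u|$ is some $B_v$ with $v \ge u$ and $|B_v| = |B_u|$. Consequently $B_u$ has no remaining proper superset, and the only remaining proper superset of a child of $B_u$ is $B_u$. So a set is never the intersection of two other remaining sets when it is deleted, and all the families $\mathcal{F}_r$ are intersection-closed.

Moreover, all subsets of $B_u$ are still present at the start of round $u$. Indeed, a subset that lies in $\mathcal{C}$ is some $B_v$ with $v \ge u$, and any other subset is a child of some $B_v$ with $v \ge u$.

Let $B_u - i_1, \ldots, B_u - i_m$ be the children of $B_u$ in order of deletion, and consider the moment when the first $s$ of them have been deleted. For $0 \le s \le m$, the subcube $[\{i_1, \ldots, i_s\}, B_u]$ is maximal at this moment. For $1 \le s < m$, so is $[\emptyset, B_u - i_{s+1}]$, because its only possible extension is $[\emptyset, B_u]$, which has lost $B_u - i_1$. Thus round $u$ yields at least $2m$ distinct subcubes. The largest set of each of them is deleted in round $u$, so different rounds yield different subcubes. The total is at least $2(2^d - |\mathcal{C}|)$. \qed
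\end{pf}

Fix $d$ and let $n$ be large. Put $\mathcal{F}_r = \mathcal{F}_0$ for $r < 0$ and $\mathcal{F}_r = \emptyset$ for $r > 2^d$. With $\theta = \lfloor (n-d)/2 \rfloor$ define
$$\mathcal{M} = \{ S \cup R : R \subseteq [n] \setminus [d],\ S \in \mathcal{F}_{|R|-\theta} \}.$$
The families $\mathcal{F}_r$ are intersection-closed and decreasing. Hence $\mathcal{M}$ is intersection-closed, and it is the family of models of a Horn $\cnf$. For $A \subseteq B \subseteq [d]$ and $R \subseteq [n] \setminus [d]$ we have
\begin{equation}\label{lift}
[A, B \cup R] \subseteq \mathcal{M} \iff [A,B] \subseteq \mathcal{F}_{|R|-\theta}.
\end{equation}

Let $[A,B]$ be one of the subcubes counted in Lemma \ref{chain}, and let $r$ be the largest index with $[A,B] \subseteq \mathcal{F}_r$. Then $0 \le r < 2^d$, and $[A,B]$ is maximal in $\mathcal{F}_r$. By (\ref{lift}), the subcube $[A, B \cup R]$ is maximal in $\mathcal{M}$ for every $R$ of size $\theta + r$. The number of such $R$ is $\binom{n-d}{\theta+r} = (1+o(1))\,2^{-d}\mb$. It follows that
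$$\liminf_{n \to \infty}\ h(n) \Big/ \mb \ge 2\Big(1 - \frac{2\ln d+1}{d}\Big).$$
Since $d$ is arbitrary, the lower bound follows.

For the upper bound, fix a Horn $\cnf$. A {\it step at level} $\ell$ is a pair $(S,j)$ with $|S| = \ell$ and $j \in [n] \setminus S$. It is an {\it exit} if $S$ is a model and $S+j$ is not, and an {\it entrance} if $S+j$ is a model and $S$ is not. For each $S$ there is at most one entrance $(S,j)$, since two distinct models $S+j$ and $S+j'$ would intersect in $S$. This observation was used by Karpas \cite{kar} for union-closed families. Let $E_\ell$ be the number of exits at level $\ell$, and let $P_\ell$ be the number of tops of size $\ell$.

\begin{lm}\label{exits}
For $1 \le \ell < n$ we have $(n-\ell)P_\ell \le E_\ell + E_{\ell-1}$.
\end{lm}

\begin{pf}
The left side counts the steps $(B,j)$ at level $\ell$ in which $B$ is a top. At most $E_\ell$ of them are exits. For any other one, $B+j$ is a model. Choose a clause $Z \to i$ with $Z \subseteq B+j$ and $i \notin H(B)$. Then $j \in Z$, so $i \ne j$. As $B+j$ is a model, we get $i \in B$.

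The set $B-i$ is a model because it lies in $[H(B),B]$, while $B-i+j$ falsifies $Z \to i$. So $(B-i,j)$ is an exit at level $\ell-1$. This exit determines $i$, because $(B-i+j,i)$ is the only entrance from $B-i+j$. Hence it determines $(B,j)$. \qed
\end{pf}

We now use Lubell's method of random chains. Take a uniformly random maximal chain from $\emptyset$ to $[n]$, and let $e_\ell$ be the probability that its step at level $\ell$ is an exit. Then $E_\ell = e_\ell (n-\ell)\binom{n}{\ell}$ and $E_{\ell-1} = e_{\ell-1}\, \ell \binom{n}{\ell}$, so Lemma \ref{exits} gives
\begin{equation}\label{level}
P_\ell \le \mb \Big( e_\ell + \frac{\ell}{n-\ell}\, e_{\ell-1} \Big).
\end{equation}
The step at level $\ell$ is an entrance with probability at most $1/(n-\ell)$. Along any chain there is an entrance between every two exits. So for $\Delta = \sqrt{n \ln n}$ and large $n$,
$$\sum_{|\ell - n/2| \le \Delta+1} e_\ell \ \le\ 1 + \sum_{|\ell - n/2| \le \Delta+1} \frac{1}{n-\ell} \ =\ 1 + O(\Delta/n).$$
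In this range $\ell/(n-\ell) = 1 + O(\Delta/n)$. Summing (\ref{level}), we find that at most $(2 + O(\Delta/n))\mb$ tops have size within $\Delta$ of $n/2$. By Hoeffding's inequality there are at most $2^{n+1}/n^2$ sets of all other sizes. Altogether
$$h(n) \le \Big(2 + O\big(\sqrt{\log n/n}\big)\Big)\mb.$$

\section{Proof of Theorem \ref{acyclic}}

Number the variables so that every edge of the implication digraph goes from a smaller variable to a larger one. For a model $B$ let $C_B = B \setminus H(B)$. When $B$ is a top, this is the set of free variables of the corresponding prime implicant.

We claim that every model $M \supseteq C_B$ contains $B$. Otherwise let $i$ be the smallest element of $B \setminus M$. Then $i \in H(B)$, so some clause $Z \to i$ has $Z \subseteq B$. All elements of $Z$ are smaller than $i$. Hence $Z \subseteq M$ and $M$ falsifies this clause, a contradiction.

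By the claim, $B$ is the least model containing any given set in $[C_B,B]$. These subcubes are therefore pairwise disjoint, and $\sum_B 2^{|H(B)|} \le 2^n$, where the sum is over all models. Together with Lemma \ref{few} this bounds the number of tops by $3 \cdot 2^{(1-\frac{1}{16k})n}$. A conjunction of disjoint copies of an acyclic formula is acyclic, so the factor 3 can be removed as before.

For the second bound we show that the sets of free variables form an antichain, as they do in \cite{tal}. Suppose that $B \ne B'$ are tops with $C_B \subseteq C_{B'}$. By the claim, $B \subset B'$. Let $j$ be the largest element of $B' \setminus B$, and choose a clause $Z \to i$ with $j \in Z \subseteq B+j$ and $i \notin H(B)$. Then $i \in H(B') \subseteq B'$ and $i > j$, so $i \in B$. This puts $i$ in $C_B \setminus C_{B'}$, a contradiction. By Sperner's theorem there are at most $\mb$ tops.

\section{Concluding Remarks}

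The paper \cite{tal} ends by asking for a technique that handles prime implicants and isolated solutions alike. Theorem \ref{width} limits what such a technique can give for Horn formulas. Their prime implicants are indexed by models, but no encoding of them can save more than $O(n \log^2 k/k^2 + \log k)$ of the $n$ bits, whereas $n/k$ bits can be saved for isolated solutions.

We have not closed the gap of a factor $\log k$ between the two savings in Theorem \ref{width}. It comes from the union bound over $j$ in Lemma \ref{block}. We also do not know the least $k$ for which cycles increase the growth rate. The clauses $\{1,2\} \to 3$, $\{1,3\} \to 2$ and $\{2,3\} \to 1$ have four prime implicants, so $h(n,3) \ge 4^{n/3}$ when 3 divides $n$. This is slightly more than the $10^{n/5}$ of the monotone construction in \cite{ccgk}, which suggests that the answer may be $k=3$.

\end{document}
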